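# The Time Needed to Learn Read-Once Formulas with Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A boolean formula is read-once if no variable is repeated in it. We study how fast an unknown read-once formula on $n$ variables can be exactly identified. The machine is the random access computer of Angluin, Hellerstein and Karpinski, on which a query takes one step but must first be written into memory, one coordinate per register.

If queries may be addressed indirectly, monotone read-once formulas take time $\Theta(n^{3/2})$, with membership queries alone or with membership and equivalence queries. With membership queries alone, made from at most $b\le\sqrt n$ addresses, they take time $\Theta(n^2/b)$. For arbitrary read-once formulas and both kinds of query, time $O(n^2)$ suffices and time $\Omega(n^2/\log n)$ is necessary. Equivalence queries use read-once hypotheses throughout. The algorithms are deterministic, and the lower bounds are unconditional and allow randomization. The best earlier time bounds known to us were $O(n^2)$ for monotone formulas and $O(n^3)$ for arbitrary ones.

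## 1 Introduction

A learner that experiments on a black box must set up each experiment before running it. An experiment that differs from an earlier one in a single switch is cheap, while one that differs in half the switches is expensive. Counting queries ignores this difference.

Angluin, Hellerstein and Karpinski [1] took it into account. Their learner keeps a query in $n$ consecutive registers, pays for each register it changes, and pays one more step for the answer. In this model they identified monotone read-once formulas in time $O(n^3)$ with membership queries, and arbitrary read-once formulas in time $O(n^4)$ with membership and equivalence queries. Raghavan and Schach [9] reduced the first bound to $O(n^2)$, which reduces the second to $O(n^3)$. For membership queries, counting formulas gives a lower bound of $\Omega(n\log n)$ [1].

Later work has mostly measured other resources. Bshouty and Cleve [4] studied parallel learning, and Bshouty, Goldman, Hancock and Matar [5] studied the number of equivalence queries. Chistikov [6] considered oracles that reveal which variables are relevant. Balkanski, Hanguir and Wang [2] learn monotone read-once DNF formulas with a nearly linear number of queries. The cost measure closest to that of [1] is the dynamic oracle of Blikstad, Mukhopadhyay, Nanongkai and Tu [3], which charges a query for its distance from an earlier one. They introduced it for matroid problems, and proved lower bounds of $\Omega(n\log n)$ for deterministic algorithms.

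We determine how far the running times in [1] can be improved, up to a constant factor for monotone formulas and a logarithmic factor for arbitrary ones. The description in [1] does not say whether a query instruction may use indirect addressing, so we treat both possibilities. With a constant number of addresses and membership queries alone, the quadratic time bound for monotone formulas is optimal. With $b\le\sqrt n$ addresses the optimal time is $\Theta(n^2/b)$. Neither further addresses nor equivalence queries bring it below order $n^{3/2}$. Our algorithm asks only $O(n\log n)$ queries, so these lower bounds cannot come from counting queries.

For arbitrary read-once formulas we reduce the time to $O(n^2)$ and prove a lower bound of $\Omega(n^2/\log n)$, however many addresses are used. Theorem 14 of [1] converts a learner for a monotone class into a learner for the class with unknown signs. Our bounds show that, with indirect addressing, no such conversion can avoid a polynomial loss of time.

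The hard formulas consist of nested layers, each hiding the next, a device familiar from lower bounds for parallel search and learning [4, 8]. The main step is to show that passing a layer takes $\Omega(n)$ writes with constant probability, whatever has been prepared in memory. This requires a sharp bound on the help that stored vectors can give. It also requires showing that overlapping vectors in memory, and counterexamples delivered at unit cost, offer no shortcut.

## 2 Preliminaries

### 2.1 Formulas and projections

The variables are $V_n=\{X_1,\ldots,X_n\}$. A nonconstant read-once formula is a tree whose leaves are literals of distinct variables. Its internal nodes have at least two children and are labelled alternately AND and OR. It is *monotone* if all its literals are positive. The two constants also count as monotone read-once formulas.

A *minterm* is a minimal set of literals whose truth forces the value 1. A *maxterm* is a minimal set of literals whose falsity forces the value 0. A *projection* is obtained by fixing some variables and leaving the others *free*. A projection of a read-once formula is read-once, and its variables keep their signs.

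### 2.2 Queries and the model of computation

Let $f$ be the target. A *membership query* on $z\in\{0,1\}^n$ returns $f(z)$. An *equivalence query* on a read-once formula $h$ returns "yes" if $h\equiv f$, and otherwise a *counterexample* $y$ with $h(y)\ne f(y)$. A *teacher* is any rule that selects counterexamples from the target and the queries so far. An algorithm *identifies* a class in time $T$ if, for every target in the class and every teacher, it outputs an equivalent formula within $T$ steps. A randomized algorithm must do so with probability at least $2/3$.

We use the machine of [1, Section 2.3]. It has registers of $O(\log n)$ bits, all initially zero except for the input $n$. The *window* at address $a$ consists of registers $a,\ldots,a+n-1$. A membership query evaluates $f$ on a window in one step. An equivalence query also takes one step, and delivers its counterexample into a window chosen by the algorithm. Every step that does not deliver a counterexample changes at most one register, and is called a *single write*.

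Addresses may be computed at run time, and windows may overlap. An algorithm *uses $b$ addresses* if in every run its membership queries refer to at most $b$ windows.

### 2.3 Known facts

The following are parts of Lemmas 1 and 16 of [1].

**Lemma 1** *Let $f$ be a nonconstant read-once formula with at most $N$ leaves.*

*(a) The lowest common ancestor of two distinct literals in a minterm is an AND node.*

*(b) The size of a smallest minterm times the size of a smallest maxterm is at most $N$.*

We use two probabilistic inequalities. Hoeffding's inequality says that a sum of $N$ independent fair bits is below $(1/2-\delta)N$ with probability at most $e^{-2\delta^2N}$. Harris's inequality [7] says that, for a random set with independently chosen elements, conditioning on an increasing event cannot raise the probability of a decreasing event.

## 3 Identifying monotone read-once formulas

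**Theorem 2** *For every integer $b$ with $1\le b\le\sqrt n$, a deterministic algorithm using $b$ addresses identifies the monotone read-once formulas over $V_n$ in time $O(n^2/b)$. It makes $O(n\log n)$ membership queries and no equivalence queries.*

As in the procedure *Findvars* of [1], we find maxterms through the variables of a known minterm, and conversely. We arrange the work so that each variable accounts for a constant number of binary searches and changes to stored vectors.

### 3.1 Ladders

A binary search is cheaper if some of its intermediate vectors are kept in memory. This idea is also used, with a different data structure, in [3].

A *ladder* has a *base* vector $z$ and a list $y_1,\ldots,y_l$ of distinct variables, each *active* or *inactive*. Let $z^i$ be $z$ with the active variables among $y_1,\ldots,y_i$ complemented. An *update* changes one bit of the base, changes the status of one variable, or adds or removes the last entry of the list.

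The operation *Locate* may be called when all active variables have the same value in $z$, so that $f(z^i)$ is monotone in $i$. It returns $y_i$ for the least $i$ with $f(z^i)\ne f(z^0)$, or "none" if there is no such $i$.

**Lemma 3** *For $1\le c\le\sqrt n$, a ladder can be kept in $c$ windows so that initialization takes time $O(cn)$, an update takes time $O(c)$, and Locate takes time $O(n/c)$ and $O(\log n)$ queries.*

*Proof.* Let $\Delta=\lceil n/c\rceil$. Window $j$, for $0\le j<c$, holds $z^{\min(j\Delta,l)}$. An update affects at most one coordinate of each window.

*Locate* finds by binary search the last window with value $f(z^0)$. It then searches the next $\Delta$ list positions, or as many as remain, by binary search inside that window. Moving from $z^i$ to $z^{i'}$ takes time $O(|i-i'|)$, and these distances sum to $O(\Delta)$. Finally it restores the window. Q.E.D.

The algorithm maintains a current projection of $f$ and three ladders $L$, $L_0$ and $L_1$. Their bases agree with the projection on all fixed variables. In $L_0$ and $L_1$ the free variables have base value 0 and 1 respectively, and the lists are normally empty. In $L$ the list is $V_n$, and the active variables are the free ones, with base value 0. Fixing or freeing a variable takes $O(1)$ updates.

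Suppose the projection is nonconstant. To find a minterm, call *Locate* on $L$, fix the returned variable to 1, and repeat until the reply is "none". The returned variables force the value 1, and their indices decrease. Omitting one of them, say $X_i$, gives a vector at or below the vector $z^{i-1}$ at the time $X_i$ was returned, which had value 0. So they form a minterm. Dually, fixing the returned variables to 0 gives a maxterm.

### 3.2 The spine of a minterm

Let $g$ be a nonconstant monotone read-once formula with minterm $S=\{x_1,\ldots,x_s\}$. The *spine* consists of these leaves and their ancestors. An AND node of the spine has all its children in the spine. An OR node $v$ of the spine has exactly one, and we let $h_v$ be the OR of its other children. The formulas $h_v$ have disjoint sets of variables, all disjoint from $S$. By distributivity,

$$g\equiv\bigwedge_{x\in S}\Big(x\vee\bigvee_{v\text{ above }x}h_v\Big).\tag{1}$$

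The *owner* of $v$ is the least $j$ such that $x_j$ lies below $v$. Owners do not increase along a path towards the root. Thus the nodes owned by $j$ are the lowest $d_j$ OR ancestors of $x_j$, for some $d_j\ge0$. Call them $v_{j,1},\ldots,v_{j,d_j}$, from the bottom up.

Put $x_i$ in the set $C_{j,e}$ if $v_{j,e}$ is its lowest OR ancestor not owned by $i$. In this case $j<i$. If there is no such ancestor, put $x_i$ in $C_0$. For $j\ge1$ let $C_j=\bigcup_e C_{j,e}$.

**Lemma 4** *The set $C_{j,e}$ is nonempty for $2\le e\le d_j$. Define $G_s,\ldots,G_1$ in that order, by starting with $G_j=x_j$ and, for $e=1,\ldots,d_j$, replacing $G_j$ by*

$$\Big(G_j\wedge\bigwedge_{x_i\in C_{j,e}}G_i\Big)\vee h_{v_{j,e}}.$$

*Then $g\equiv\bigwedge_{x_i\in C_0}G_i$.*

*Proof.* Consider the child of $v_{j,e}$ in the spine. If it is the leaf $x_j$, then $e=1$ and $C_{j,1}$ is empty.

Otherwise it is an AND node. One of its children is $v_{j,e-1}$, or $x_j$ when $e=1$. For each other child, let $x_i$ be the first element of $S$ in its subtree. That child is $x_i$ itself or the highest node owned by $i$. These elements $x_i$ are exactly the members of $C_{j,e}$, and there is at least one.

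By induction, $G_j$ computes the subformula at the highest node owned by $j$, or at $x_j$ if $d_j=0$. If the root is an AND node, its children correspond in the same way to $C_0$. Otherwise $C_0=\{x_1\}$ and $g\equiv G_1$. Q.E.D.

### 3.3 The procedure *Expand*

*Expand* takes a minterm $S$ of the current projection $g$. It returns a formula for $g$ and leaves the projection unchanged. The dual procedure takes a maxterm and uses $L_0$ in place of $L_1$.

***Expand***

1. Fix $S$ to 1. For $i=1,\ldots,s$: change $x_i$ to 0, find a maxterm $P_i$ of the projection, leave $P_i$ fixed to 0, and change $x_i$ back to 1. If the projection is the constant 0, take $P_i=\emptyset$. Let $K=\bigcup_iP_i$.

2. In $L_1$, list the elements of $P_s,\ldots,P_1$ in that order, all active. For $i=s,\ldots,1$: deactivate $P_i$, and call *Locate* with the base bit of $x_i$ temporarily 0. Put $x_i$ in $C_j$ if the reply lies in $P_j$, and in $C_0$ if it is "none". Afterwards empty the list.

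3. For each $j$ with $P_j\ne\emptyset$, do the following in $L_1$.

   (a) Set the base bits of $C_j$ to 0. List $P_j$ followed by $C_j$, all active.

   (b) While *Locate* returns a variable, record and deactivate that variable. If it is in $C_j$, restore its base bit to 1.

   (c) Record the remaining active variables and empty the list. Cut the record into maximal runs from $P_j$ and from $C_j$. Name them $T_{j,d_j},C_{j,d_j},\ldots,T_{j,1},C_{j,1}$, where the last may be empty.

4. For each pair $j,e$: change $x_j$ to 0, free $T_{j,e}$, and call the dual procedure on $T_{j,e}$ to obtain $h_{v_{j,e}}$. Then undo these changes.

5. Free $S\cup K$, and return the formula of Lemma 4.

*Proof of Theorem 2.* We check that the sets computed by *Expand* agree with their names.

In iteration $i$ of step 1, the formulas $h_v$ with owner less than $i$ have already been forced to 0. By (1), the projection is the OR of those with owner $i$. Hence $P_i$ is a union of maxterms $T_{i,e}$, one for each $h_{v_{i,e}}$.

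Say that an element of $T_{j,e}$ *covers* the elements of $S$ below $v_{j,e}$. In $L_1$ the free variables are 1, so $h_{v_{j,e}}$ reduces to the OR of $T_{j,e}$. By (1), a vector of $L_1$ has value 1 exactly when every 0 in $S$ is covered by a 1 in $K$. Step 2 therefore finds the largest $j<i$ that owns an ancestor of $x_i$. This is the $j$ with $x_i\in C_j$.

For step 3, call the sets $T_{j,d_j},C_{j,d_j},\ldots,T_{j,1},C_{j,1}$ *levels*. An element of $T_{j,e'}$ covers an element of $C_{j,e}$ if and only if $e'\ge e$. We claim that, while some element of $C_j$ is active, *Locate* returns an element of the first level that has an active element. Assume this has held so far.

- If that level is $T_{j,e}$, then $C_{j,e}$ has an active element. This follows from Lemma 4 if $e\ge2$, and from the assumption if $e=1$. The value becomes 1 when the first active element of $T_{j,e}$ is complemented.
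- If that level is $C_{j,e}$, then complementing all active elements of $P_j$ leaves uncovered exactly the active elements of $C_{j,e}$. The value becomes 1 when the last of them is complemented.

When $C_j$ is exhausted, the reply is "none" and any remaining variables lie in $T_{j,1}$. So the levels are recorded in order. Only the last can be empty, and hence they are the maximal runs.

In step 4 the projection is $h_{v_{j,e}}$ by (1), and $T_{j,e}$ is a maxterm of it. Correctness follows by induction and Lemma 4. The full algorithm tests whether $f$ is constant, and otherwise finds a minterm and calls *Expand*.

Apart from recursion, a call performs $O(|S|+|K|)$ ladder operations and other steps. The sets passed to different calls are disjoint, and $K$ is the union of the sets passed to the immediate recursive calls. There are therefore $O(n)$ operations in all.

For $b\ge3$, Lemma 3 with $c=\lfloor b/3\rfloor$ gives time $O(nb+n^2/b)=O(n^2/b)$ and $O(n\log n)$ queries. For $b<3$, take $c=1$ and copy the ladder into one fixed window before each *Locate*, at cost $O(n)$. Q.E.D.

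## 4 Identifying arbitrary read-once formulas

**Theorem 5** *A deterministic algorithm using two addresses identifies the read-once formulas over $V_n$ in time $O(n^2)$, with membership queries and at most $n+1$ equivalence queries.*

Like the algorithm *MEQ* of [1], ours proposes a projection of $f$ and uses each counterexample to enlarge it. We choose the new variables so that they enter the tree at one place. The projection then need not be learned again.

We keep a set $W$ and a formula $g$ for the projection that fixes $V_n-W$ to 0. The invariant is that $g$ depends on every variable of $W$. Initially $W=\emptyset$ and $g$ is the constant $f(0,\ldots,0)$. Values of $g$ are obtained by membership queries in a second window.

Let $y$ be a counterexample to $g$. By negating both $f$ and $g$ if necessary, we may assume that $f(y)=1$ and $g(y)=0$. Each of the first four steps below is a greedy pass that keeps a change to $y$ only if the stated condition still holds.

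***Insert***

1. For each variable outside $W$ with value 1, try changing it to 0, subject to $f(y)=1$.
2. For each false literal of $g$, try making it true, subject to $g(y)=0$.
3. Repeat step 1. Let $E$ be the set of variables outside $W$ that still have value 1.
4. For each true literal of $g$, try making it false, subject to $f(y)=1$. Let $R$ be the set of literals of $g$ that remain true.
5. If $R=\emptyset$, replace $g$ by $g\vee\bigwedge E$. Otherwise let $u$ be the deepest node of $g$ that has a leaf in $R$ and value 0 at $y$. Let $H$ be the AND of the children of $u$ with no leaf in $R$, and replace those children by $H\vee\bigwedge E$.
6. Add $E$ to $W$ and restore the alternating form of $g$.

**Lemma 6** *Insert takes time $O(n)$, enlarges $W$, and preserves the invariant.*

*Proof.* Each trial changes one coordinate, and the last two steps take $O(1)$ traversals of the tree. This gives the time bound.

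Step 1 resets every variable outside $W$ that is negative in $f$ or absent from it, so the surviving variables are positive. Step 2 preserves $f(y)=1$, because literals have the same signs in $f$ and $g$. After step 2, making any further literal of $g$ true makes $g$ true. After step 3, $E$ is nonempty, and no proper subset of $E$ suffices to make $f$ true.

Let $g'$ be the projection that fixes $V_n-(W\cup E)$ to 0. It depends on all of $W\cup E$, and $R\cup E$ is one of its minterms. We must show that step 5 produces $g'$. This is clear if $W=\emptyset$, so suppose otherwise.

Call a maximal subtree of $g'$ with all its leaves in $E$ a *branch*. By Lemma 1(a), each branch is a conjunction of variables. Its parent has a leaf from $W$ below it and must be an OR node, since otherwise $g$ would not depend on that leaf.

We claim there is only one branch. Let $y^1$ be the vector after step 3, and let $y^0$ be $y^1$ with $E$ reset to 0. Descend from the root through nodes that are 0 at $y^0$ and 1 at $y^1$. The path reaches a branch, with variable set $E_1$ and parent $v$.

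Suppose an AND node above $v$ has a child off the path with value 0 at $y^0$. That child is not a branch, so it has a leaf from $W$. It is nonconstant when $E$ is 0, and so one of its literals from $W$ is false. Making this literal true leaves the AND node at 0, because its child on the path is 0. Then $g$ remains 0, contrary to step 2. Hence all these children are 1, and $E_1$ alone suffices to make the root 1. Thus $E=E_1$.

If $v$ is the root, then $R=\emptyset$ and $g'\equiv g\vee\bigwedge E$. Otherwise let $u$ be the parent of $v$. The tree $g$ arises from $g'$ by deleting the branch and, if $v$ has one child left, merging that child into $u$. The set $R$ is a union of minterms, one for each child off the path at each AND node above $v$. So after step 4, the nodes of $g$ with a leaf in $R$ and value 0 are exactly $u$ and its ancestors. The children of $u$ with no leaf in $R$ are those that came from $v$. Step 5 therefore reverses the deletion. Q.E.D.

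*Proof of Theorem 5.* Alternate equivalence queries on $g$ with calls to *Insert*. By Lemma 6 there are at most $n$ counterexamples, and each costs time $O(n)$, including the time to write the next hypothesis. Q.E.D.

## 5 Lower bounds

**Theorem 7** *There is a constant $\epsilon>0$ such that the following hold for all sufficiently large $n$, even for randomized algorithms.*

*(I) Identifying the monotone read-once formulas over $V_n$ with membership queries alone, using $b\le\sqrt n$ addresses, takes time at least $\epsilon n^2/b$.*

*(II) Identifying them with membership and equivalence queries, using any number of addresses, takes time at least $\epsilon n^{3/2}$. The hypotheses may be arbitrary read-once formulas.*

*(III) Identifying all read-once formulas over $V_n$, with the same queries and any number of addresses, takes time at least $\epsilon n^2/\log n$.*

We prove the three parts together. We may assume that the algorithm stops before exceeding $n^2$ steps, making an illegal query, or exceeding its allowance of addresses, whatever replies it receives. We view a register as the bit 1 if it contains 1, and as 0 otherwise. A step changes at most $2n$ windows, so at any moment the windows hold at most $n^4$ distinct vectors.

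### 5.1 A search game

Let $A$ be a hidden subset of a finite set $U$, containing each element independently with probability $p$. A deterministic player makes finitely many moves of two kinds. It may *probe* an element and learn whether it is in $A$. It may also start to *watch* a subset of $U$. After every move it is told, for each watched set, whether that set contains an unprobed element of $A$. When the report is negative, the unprobed elements of that set become *cleared*.

**Lemma 8** *(a) If the player always watches at most $B$ sets, the expected number of cleared elements is at most $B/p$.*

*(b) Condition on any history of the game, and let $Y$ be a set of elements that are neither probed nor cleared. Then $\Pr[Y\cap A=\emptyset]\le(1-p)^{|Y|}$.*

*Proof.* Call $x\in A$ *isolated* if at some time it is the only unprobed element of $A$ in some watched set. Each watched set isolates at most one element, so at most $B$ elements are isolated.

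Fix $x$ and a set $A'\subseteq U-\{x\}$. Suppose $x$ is cleared when the hidden set is $A'$, and consider the first move after which this happens. Until then $x$ is unprobed, and every report on a set containing $x$ is positive. The player therefore makes the same moves, including this one, when the hidden set is $A'\cup\{x\}$. In that play, $x$ is isolated after the move. Since members of $A$ are never cleared, averaging over $A'$ gives

$$\Pr[x\text{ is cleared}]\le\frac{1-p}{p}\Pr[x\text{ is isolated}].$$

Summing over $x$ proves (a).

The history fixes the status of all probed and cleared elements. Its only other constraints say that certain sets of the remaining elements meet $A$. These constraints form an increasing event, so Harris's inequality gives (b). Q.E.D.

### 5.2 Frames

One write can change many overlapping windows, and a counterexample can overwrite part of a window. We neutralize both effects by reserving most of the variables for a fixed pattern.

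Let $q$ be the least multiple of 6 that is at least $4n/9$, and put

$$m=n-2q,\qquad t=\lfloor m/100\rfloor.$$

For large $n$ we have $n/10\le m\le n/9\le q/4$, and hence $6t<q/24$.

**Lemma 9** *For large $q$ there is a word $\lambda\in\{0,1\}^q$ with at most one 1 in any three consecutive positions, such that for each $1\le s\le q/2$ there are at least $q/24$ indices $i\le q-s$ with $\lambda_i\ne\lambda_{i+s}$.*

*Proof.* Choose $\lambda_i$ at random when 3 divides $i$, and let it be 0 otherwise. Fix $s$. Revealing the bits from right to left shows that the events $\lambda_i\ne\lambda_{i+s}$, for $i=3,6,\ldots,q/2$, are independent and have probability $1/2$. Fewer than $q/24$ of them occur with probability at most $e^{-q/48}$. Now take a union bound over $s$. Q.E.D.

Let $\rho$ be the complement of $\lambda$. It has the same property under shifts, and no three consecutive bits of $\rho$ equal three consecutive bits of $\lambda$. Divide each vector and each window into a *left end* of length $q$, a *middle* of length $m$, and a *right end* of length $q$. It is *framed* if its left end is $\lambda$ and its right end is $\rho$.

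A *stretch* is a sequence of at most $t$ consecutive steps in which every counterexample is framed. The replies in a stretch need not be truthful. A framed membership query in a stretch is *fresh* if an earlier counterexample of the stretch overwrote part of the middle of its window. Its *origin* is then the last such counterexample. Otherwise the query is *old*, and its origin is the content of its window at the start of the stretch.

**Lemma 10** *The following hold in every stretch.*

*(a) The origin of a fresh query was delivered to exactly the window of that query.*

*(b) Distinct windows used by old queries have disjoint middles.*

*(c) The number of middle variables on which some framed query differs from its origin is at most the number of single writes.*

*Proof.* Suppose a window is framed, and no counterexample has met its middle since an earlier moment $\tau$ of the stretch. We claim that at $\tau$ each end differed from its required word in at most $3t$ positions.

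Cut the right end into triples. A counterexample that meets this end but not the middle starts inside the end, and fills the rest of it with a prefix of $\lambda$. Mark each triple that, after $\tau$, receives a single write or the first bit of a counterexample. At most $t$ triples are marked. If an unmarked triple had been written at all, it would now hold three consecutive bits of $\lambda$, which is impossible in a framed window. So the unmarked triples are unchanged. The left end is symmetric, and the claim follows.

For (a), let $\tau$ be the moment just after the origin was delivered, and suppose it was delivered $s>0$ places to the right of the window. It meets the middle, so it covers the right end. If $s\le q/2$, that end differs from $\rho$ in at least $q/24$ positions by Lemma 9. If $s>q/2$, then since $m\le q/4$, the first $\lfloor q/12\rfloor$ triples of that end come from $\lambda$. Again there are at least $q/24$ differences. Both cases contradict the claim. A shift to the left is symmetric.

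For (b), suppose the addresses differ by $s$, where $0<s<m$. At the start of the stretch both left ends were within distance $3t$ of $\lambda$. Then $\lambda_i\ne\lambda_{i+s}$ for at most $6t$ indices, contrary to Lemma 9.

For (c), suppose a query at address $a$ differs from its origin at the middle variable $X_i$. Then register $a+i-1$ received a single write after the origin was in place and before the query. It suffices to show that this write determines $a$, and hence $i$. If a counterexample of the stretch had overwritten the register before the write, the query is fresh, and by (a) the last such counterexample was delivered to $a$. Otherwise the query is old, and (b) determines $a$. Q.E.D.

### 5.3 The target and the teacher

In cases (I), (II) and (III) respectively, let

$$k=100b,\qquad k=\lceil\sqrt n\,\rceil,\qquad k=\lceil48\ln n\rceil.$$

Put $p=k/m$ and $r=\lfloor m/(100k)\rfloor$. In each case $k=O(\sqrt n)$, so $r$ tends to infinity with $n$.

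For an assignment $\sigma$ to some variables, the *lock* with *key* $\sigma$ is the formula

$$\bigwedge_{\sigma(x)=1}x\ \wedge\ \Big(\bigvee_{\sigma(x)=0}x\ \vee\ \square\Big),$$

where $\square$ is a hole to be filled later. On vectors agreeing with the key, the lock takes the value of the hole. On all others its value is independent of the hole.

We start with the lock whose key assigns $\lambda$ and $\rho$ to the two ends. Let $U$ be the set of unused variables, initially the middle. We add $r$ layers, each with new random choices.

***Layer***

1. In case (II) only, fill the hole with a lock on the first $k$ variables of $U$, with a uniformly random key $\sigma$. Remove these variables from $U$.
2. For each $x\in U$ choose a literal $\ell_x$. In cases (I) and (II) it is $x$. In case (III) it is $x$ or $\neg x$, independently and uniformly.
3. Choose $A\subseteq U$ by including each element independently with probability $p$. Independently choose $\beta$ uniformly from $U$.
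4. Fill the hole with
$$\bigvee_{x\in A-\{\beta\}}\ell_x\ \vee\ (\ell_\beta\wedge\square),$$
and remove $A\cup\{\beta\}$ from $U$.

After $r$ layers, fill the hole with a uniformly random variable of $U$. However, if $|U|<m/2+k$ after any layer, the construction *aborts* and the hole is filled with 0. The resulting target $f$ is read-once, and is monotone in cases (I) and (II). A layer removes at most $3k$ variables in expectation. By Markov's inequality, the probability of aborting is at most $3kr/(m/2-k)<0.1$.

The teacher works in *phases*, one for each layer. Fix a layer. Let $U$ now denote its set of variables in step 2, and let $N=|U|$, so that $m/2\le N\le m$. Exactly one assignment to $V_n-U$ makes the hole filled in step 4 matter. Call a vector *open* if it agrees with that assignment. Open vectors are framed. On other vectors, $f$ is determined by the choices made before step 2.

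For any vector $z$, let $[z]$ be the set of $x\in U$ for which $\ell_x$ is true. For $Y\subseteq U$, let $\langle Y\rangle$ be the open vector $z$ with $[z]=Y$. Whatever the later layers are,

$$f(\langle Y\rangle)=\begin{cases}1&\text{if }Y\text{ meets }A-\{\beta\},\\0&\text{if }Y\text{ misses }A\cup\{\beta\}.\end{cases}\tag{2}$$

Given a hypothesis $h$, the teacher computes a candidate counterexample $\langle Y\rangle$ as follows.

***Reply***

1. If $h(\langle\emptyset\rangle)=1$, return $Y=\emptyset$.
2. Let $J=\{x\in U:h(\langle\{x\}\rangle)=1\}$. Examine the elements of $J$ in order. On reaching one outside $A$, say $x$, return $Y=\{x\}$.
3. Otherwise return the lexicographically first $Y\subseteq U-J$ with $h(\langle Y\rangle)=0$ and $|U-J-Y|\le N/2$.

The set in step 3 exists. Indeed, $Y\mapsto h(\langle Y\rangle)$ is a read-once function on subsets of $U-J$, and it vanishes on sets of size at most one. If it is constant, $Y=U-J$ will do. Otherwise its minterms have size at least two, so by Lemma 1(b) it has a maxterm of size at most $N/2$. Falsify that maxterm and put all other variables of $U-J$ in $Y$.

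A reply from step 1 or 2 is *small*, and is *safe* if $\beta\notin Y$. A reply from step 3 is *large*, and is *safe* if $Y$ meets $A-\{\beta\}$. By (2), a safe reply is a true counterexample, and the teacher returns it.

The phase ends just before the first open membership query not settled by (2), or the first equivalence query whose reply is unsafe. That query passes to the next phase. After the last phase the teacher answers truthfully by any fixed rule.

All answers are correct for $f$. Moreover, the run up to the end of a phase does not depend on the choices made for later layers.

### 5.4 The length of a phase

**Lemma 11** *Fix the algorithm's random bits and all choices for the layers before a given phase. If the phase is reached, then with probability at least $1/2$ the algorithm performs $t$ steps in it or halts in it.*

*Proof.* The memory at the start of the phase is fixed, and its windows hold at most $n^4$ distinct vectors. By Hoeffding's inequality, the following holds with probability $1-o(1)$.

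- In case (II), each of these vectors differs from $\sigma$ on at least $k/4$ variables of the new lock.
- In case (III), each of these vectors $o$ satisfies $|[o]|\ge N/3$.

Fix choices in steps 1 and 2 of *Layer* for which this is so. Only $A$ and $\beta$ remain random.

**A player for the game.** We define a player that simulates the next $t$ steps without knowing $\beta$. It answers an equivalence query by running *Reply*, probing the elements examined in step 2. If the reply $Y$ is large, the player *guesses* that $Y$ meets $A$. It knows the answer to every membership query that is not open.

For an open membership query $z$ with origin $o$, it probes all variables of $U$ on which $z$ and $o$ differ. It then applies the first rule that fits.

1. In cases (II) and (III), if $[z]$ omits at most $2N/3$ unprobed variables of $U$, it *guesses* that $[z]$ meets $A$, and answers 1.
2. If all of $[z]$ is probed, it answers 1 exactly when $[z]$ meets $A$.
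3. Otherwise it watches $[o]$, unless it is doing so already. The sets $[z]$ and $[o]$ have the same unprobed elements, so it now knows whether $[z]$ meets $A$. It answers 1 exactly when it does.

For every $A$, the simulated steps form a stretch. An equivalence query probes at most one element outside $A$. With Lemma 10(c), this shows that at most $t$ elements outside $A$ are probed in all.

**At most $k/100$ sets are watched.** In case (I) there are no counterexamples, so there are at most $b=k/100$ origins.

In the other cases, a fresh query never reaches rule 3. If its origin is a small reply, all of $[z]$ is probed. If its origin is a large reply, then $J$ is probed, so $[z]$ omits at most $N/2$ unprobed variables.

In case (III), every old open query falls under rule 1, so nothing is watched. In case (II), an old open query agrees with $\sigma$. The middle of its window has therefore received at least $k/4$ single writes in the stretch. By Lemma 10(b), there are at most $4t/k\le k/100$ such windows.

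**Three unlikely events.** Let $D$ consist of $A$ and all elements probed or cleared during the simulation. By Lemma 8(a),

$$\mathbb E|D|\le pN+t+\frac{k}{100p}\le\frac{3m}{100}\le0.06N.$$

Since $\beta$ is independent of $D$, we have $\Pr[\beta\in D]\le0.06$. By Markov's inequality, $\Pr[|D|>N/4]\le0.24$.

Consider a guess made when at most $N/4$ elements are probed or cleared. The guessed set is determined by the history of the game, and omits at most $2N/3$ unprobed elements. It therefore has at least $N/12$ elements that are neither probed nor cleared. By Lemma 8(b), the guess is wrong with probability at most

$$e^{-pN/12}\le e^{-k/24}\le n^{-2}.$$

Here we use that guesses occur only in cases (II) and (III). There are at most $t\le n$ guesses. Thus, with probability at least $0.7-o(1)$, every guess is right and $\beta\notin D$.

**The simulation is then the real run.** Since $\beta\notin A$, every set found or guessed to meet $A$ meets $A-\{\beta\}$. If an open query $z$ is answered 0, then every element of $[z]$ is probed or cleared, so $[z]$ misses $\beta$ as well as $A$. The same is true of a small reply. Hence every simulated reply is safe, and every open membership query is settled by (2) with the simulated answer. The phase does not end during these steps. Q.E.D.

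### 5.5 Combining the phases

*Proof of Theorem 7.* Call an index $j\le r$ *long* if the algorithm performs $t$ steps in phase $j$, or halts in or before that phase, or the construction aborts before layer $j$. By Lemma 11, each index is long with conditional probability at least $1/2$ given the earlier layers. The number of long indices therefore dominates a sum of $r$ fair bits, and is at least $r/3$ with probability $1-o(1)$.

Suppose this happens, the construction does not abort, and the algorithm halts in fewer than $rt/3$ steps. Then it halts during one of the phases. An output produced during a phase is independent of the variable placed in the last hole. There are at least $m/2$ choices for that variable, and they give inequivalent targets.

So the probability of a correct output in fewer than $rt/3$ steps is at most $0.1+o(1)+2/m<2/3$. By averaging, the same bound holds for some fixed outcome of the construction, and that outcome specifies a target and a teacher. Finally $rt/3=\Omega(n^2/k)$, and the three values of $k$ give the three bounds. Q.E.D.

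The monotone bound survives if whole vectors can be copied for free. Adapt the dynamic oracle of [3] to membership queries as follows. Initially only the zero vector exists. One operation either creates a new vector by changing one coordinate of any existing vector, or evaluates $f$ on an existing vector. Computation is free.

**Corollary 12** *Identifying the monotone read-once formulas over $V_n$ with a dynamic membership oracle takes $\Theta(n^{3/2})$ operations, with or without randomization.*

*Proof.* The upper bound follows by simulating the windows of Theorem 2.

For the lower bound, use case (II), with operations as steps. Define the origin of a vector to be its latest ancestor, possibly itself, that existed at the start of the phase. There are at most $n^2+1$ possible origins. In $t$ operations, at most $t$ variables differ between a query and its origin. Each origin of an open query requires $k/4$ operations to reach agreement with $\sigma$, and different origins require different operations. These are the facts about memory used in Lemma 11, so the proof goes through. Q.E.D.

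## 6 Summary and remarks

Table 1 collects the results. The first two rows follow from Theorems 2 and 7(I), the third from Theorems 2 and 7(II), and the last from Theorems 5 and 7(III).

| Read-once formulas | Queries | Addresses | Earlier time [1, 9] | Time proved here |
|---|---|---|---|---|
| Monotone | Membership | $O(1)$ | $O(n^2)$ | $\Theta(n^2)$ |
| Monotone | Membership | $b\le\sqrt n$ | $O(n^2)$ | $\Theta(n^2/b)$ |
| Monotone | Membership, with or without equivalence | Unrestricted | $O(n^2)$ | $\Theta(n^{3/2})$ |
| Arbitrary | Membership and equivalence | Two or more | $O(n^3)$ | $\Omega(n^2/\log n)$ and $O(n^2)$ |

Table 1: Time for exact identification. The earlier bounds are quoted from [1], which does not count addresses.

Theorem 14 of [1] applies to every monotone class closed under projection, and hence to the monotone read-once formulas. The last two rows show that, with indirect addressing, any transformation of that generality must sometimes multiply the running time by $\Omega(\sqrt n/\log n)$.

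The remaining time bound in [1], $O(n^2)$ with relevant possibility queries, is optimal for a simpler reason. Such a query asks whether a set of literals lies inside a minterm. Let the target be the OR of one term $X_i\wedge X_j$ and all the other variables. A set of two or more literals is rejected unless it is $\{X_i,X_j\}$, and the answers for smaller sets do not depend on the pair. Finding the pair therefore takes $\Omega(n^2)$ queries.

Two questions remain. The first is to close the logarithmic gap for arbitrary read-once formulas. The second is whether parts (II) and (III) of Theorem 7 hold when equivalence queries may use hypotheses that are not read-once. Our proof uses that restriction only in step 3 of *Reply*.
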